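# How many branches does the KKT reformulation of a randomly perturbed convex bilevel program have?

Claude

*Autonomous unpublished manuscript*

**Abstract** The Karush–Kuhn–Tucker reformulation of a bilevel program with $p$ lower level constraints is a mathematical program with complementarity constraints (MPCC) that has up to $2^p$ branches. Dempe and Dutta showed that it can have false local solutions, and that the degeneracy behind them survives small perturbations of the data. We show that random perturbations make the branches few. Let the lower level be a smooth convex program with Lipschitz data, bounded solutions and a uniform Slater margin, and perturb only its linear costs and right-hand sides, independently. Then the expected number of nonempty branches is at most $8K^n$. Here $n$ is the number of upper level variables, and $K$ is a polynomial in the dimensions of the lower level, the constants in the assumptions and the inverse noise level. For fixed $n$, perturbed linear and convex quadratic bilevel programs of this kind can be solved exactly and globally in expected time polynomial in these quantities and the encoding length. Their false local solutions can be recognized as well. Without perturbation this class is NP-hard already for $n=1$. For linear bilevel programs, Slater's condition can be dropped if $n=1$. If it is dropped for $n=2$, the problem remains NP-hard after perturbation.

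**Keywords** Bilevel programming · Mathematical programs with complementarity constraints · Parametric convex optimization · Smoothed analysis · Local and global optimum

**Mathematics Subject Classification** 90C31 · 90C33 · 90C26 · 68Q87

## 1 Introduction

In a bilevel program a leader selects a point $x$ of a closed set $X\subseteq\mathbb R^n$, and a follower answers with an element of

$$
\Psi(x):=\operatorname*{Argmin}_{y\in\mathbb R^m}\{f(x,y)+c^\top y:\ g(x,y)\le b\}. \tag{1.1}
$$

The vectors $c\in\mathbb R^m$ and $b\in\mathbb R^p$ are perturbations of the follower's data. They are drawn once and are known to both players. In the optimistic formulation the leader solves

$$
\min_{x,y}\{F(x,y):\ x\in X,\ y\in\Psi(x)\}. \tag{1.2}
$$

Unless stated otherwise, $f,g_1,\dots,g_p$ are continuously differentiable and, for every $x$, convex in $y$. We assume $m,p\ge1$ and write $[p]=\{1,\dots,p\}$.

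Substituting the Karush–Kuhn–Tucker (KKT) conditions for the lower level gives the MPCC

$$
\begin{aligned}
\min_{x,y,u}\{F(x,y):\ &x\in X,\ \ \nabla_yf(x,y)+c+\textstyle\sum_i u_i\nabla_yg_i(x,y)=0,\\
&g(x,y)\le b,\ \ u\ge0,\ \ u^\top(g(x,y)-b)=0\}.
\end{aligned}\tag{1.3}
$$

For $J\subseteq[p]$, the *branch* $M_J$ is the set of feasible points of (1.3) with

$$
g_i(x,y)=b_i\quad(i\in J),\qquad u_i=0\quad(i\notin J).
$$

The branches cover the feasible set, and each of them is described without complementarity constraints.

Dempe and Dutta [5] proved that, under Slater's condition, (1.2) and (1.3) have the same global solutions. They also showed that a local solution of (1.3) need not give a local solution of (1.2). The reason is that several multipliers may lie over one point $(x,y)$, and a local method sees only the branches through one of them. They then asked whether this is exceptional, and found that nonunique multipliers at an optimal solution can persist under all small perturbations. Further obstructions of this type are given by Jiang et al. [7]. One can avoid the difficulty by examining all nonempty branches. But there can be exponentially many of them even for $n=1$, see Murty [14]. Sugishita and Carvalho [19] showed that linear bilevel programming is NP-hard with a single upper level variable.

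We show that a random perturbation, although it does not remove the degeneracy, removes this exponential growth. Fix positive integers $L,R,\Gamma,\rho$ with $\rho\ge2$, put $Q=[-R,R]^m$, and define

$$
\delta=\frac1{4pL\rho},\qquad \varepsilon=\frac1R\Big(\frac{\delta}{12m\rho}\Big)^2,\qquad h=\frac{\varepsilon}{2mR}. \tag{1.4}
$$

We use three assumptions.

**Boundedness:** $X\subseteq[-R,R]^n$. The functions $f,g_i$ are $L$-Lipschitz on $[-R,R]^{n+m}$ in the maximum norm. Moreover, $\Psi(x)\subseteq Q$ for all $x\in X$, $b\in[0,1]^p$ and $c\in[0,1]^m$.

**Uniform Slater CQ:** For every $x\in X$ there is $\widehat y\in Q$ with $g_i(x,\widehat y)\le-1/\Gamma$ for all $i$.

**Randomness:** The entries of $b$ and $c$ are independent random variables with values in $[0,1]$. Each falls into any given closed interval of length $\ell\ge h$ with probability at most $\rho\ell$.

The last assumption holds for all densities on $[0,1]$ bounded by $\rho$. It also holds for the uniform distribution on $\{0,\sigma/N,\dots,(N-1)\sigma/N\}$ if $2/\rho\le\sigma\le1$ and $\sigma/N\le h$. Thus $1/\rho$ is the noise level, and logarithmically many random bits per entry suffice. The functions $f$ and $g$ are arbitrary within these assumptions, and their structure is left untouched.

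Our main result bounds the expected number of nonempty branches by $8K^n$, with $K$ polynomial in $m,p,L,R,\Gamma,\rho$. No such bound holds for general MPCCs. In this sense a convex lower level leads to a very special MPCC.

Perturbations of the form (1.1) go back to Spingarn and Rockafellar [18], whose results are qualitative. Our result belongs to the smoothed analysis of Spielman and Teng [17], see also Dadush and Huiberts [4]. These papers perturb the constraint matrix of a linear program and bound the number of bases along a path with one parameter. Closest to our model are Kelner and Spielman [9] and Bach et al. [1], who keep the matrix fixed and randomize right-hand sides and objectives, again for linear programs and one parameter. Li and Singer [12] treat the Lasso path with a perturbed matrix. Kelner and Nikolova [8] bound randomly rotated projections of integral polytopes to any fixed dimension. We know of no earlier bound of this kind that covers general nonlinear convex programs, even with one parameter, or general linear programs with a fixed matrix and several parameters.

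The proof does not follow a path. It shows that all slight changes of one perturbed convex program together produce at most eight active sets on average, as long as the multipliers stay bounded. This is in the spirit of the isolation lemmas for discrete problems of Beier and Vöcking [3] and Röglin and Teng [16]. The tools are a change of variables due to Minty [13] and a counting lemma of Pajor [15]. As always in smoothed analysis, it is the perturbed problem that is solved. We do not claim that its solution is close to that of the unperturbed one.

The bound is proved in Sect. 2. Global solutions are the topic of Sect. 3 and local solutions that of Sect. 4. In Sect. 5 we investigate when Slater's condition is needed.

## 2 The number of branches

**Theorem 2.1** *Let the lower level problem be convex and let the boundedness and randomness assumptions hold. For a positive integer $U$ put*

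$$
K=4LRU/\varepsilon=9216\,m^2p^2L^3R^2\rho^4\,U .
$$

*Then the expected number of sets $J$ for which $M_J$ contains a point with $\|u\|_1\le U$ is at most $8K^n$. A randomized algorithm finds a list that contains all these sets and has expected length at most $8K^n$. It solves an expected number $O((m+p)K^n)$ of convex programs in $m$ variables.*

*If the uniform Slater CQ holds and $U=2R(L+m)\Gamma$, this applies to all nonempty branches.*

The perturbations of the costs and of the right-hand sides have separate tasks. The first makes sets of almost optimal points small.

**Lemma 2.2** *Let $D\subseteq Q$ be nonempty, compact and convex, and let $\bar f$ be continuous and convex on $D$. Let $S(c)$ be the set of points at which $\bar f(y)+c^\top y$ is within $2\varepsilon$ of its minimum over $D$. Let $N(c)$ be the mean number of closed cubes of a uniformly shifted grid of mesh $\delta$ that meet $S(c)$. Then $\mathbb E\,N(c)\le\mathrm e$.*

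*Proof* Averaging over the shift gives

$$
N(c)=\delta^{-m}\operatorname{vol}\big(S(c)+[0,\delta]^m\big).
$$

Put $\gamma=c+h\zeta$, where $\zeta$ is uniform on $[0,1]^m$ and independent of $c$. The entries of $\gamma$ are independent, lie in $[0,2]$ and have densities bounded by $\rho$. Let $S'(\gamma)$ be the set of points at which $\bar f(y)+\gamma^\top y$ is within $3\varepsilon$ of its minimum over $D$. This set is compact and convex. It contains $S(c)$, since $2mRh=\varepsilon$.

For $T\subseteq[m]$ let $\pi_T$ be the projection onto the coordinates in $T$. Adding a segment of length $\delta$ to a compact convex set increases its volume by $\delta$ times the volume of its projection along the segment. Doing this in each coordinate gives

$$
N(c)\le\delta^{-m}\operatorname{vol}\big(S'(\gamma)+[0,\delta]^m\big)
=\sum_{T\subseteq[m]}\delta^{-|T|}\operatorname{vol}_{|T|}\big(\pi_TS'(\gamma)\big), \tag{2.1}
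$$

where the term for $T=\emptyset$ equals one.

Fix $T\ne\emptyset$ and the entries of $\gamma$ outside $T$, and consider the compact set

$$
G=\{(\gamma_T,y_T):\ \gamma_T\in[0,2]^T,\ y\in S'(\gamma)\}.
$$

For two points of $G$, adding the two inequalities of almost optimality yields

$$
(\gamma_T-\gamma'_T)^\top(y_T-y'_T)\le6\varepsilon .
$$

The substitution $w=y_T-R\gamma_T$ preserves volume, and $w\in[-3R,R]^T$. Two points of $G$ with the same $w$ satisfy $R\|\gamma_T-\gamma'_T\|_2^2\le6\varepsilon$. So for fixed $w$, the vector $\gamma_T$ lies in a cube of side $3\sqrt{\varepsilon/R}$. By Fubini's theorem, $\operatorname{vol}G\le(12\sqrt{R\varepsilon})^{|T|}$. Therefore

$$
\mathbb E\operatorname{vol}_{|T|}\big(\pi_TS'(\gamma)\big)\le\big(12\rho\sqrt{R\varepsilon}\big)^{|T|}=(\delta/m)^{|T|}.
$$

Now (2.1) gives $\mathbb E\,N(c)\le(1+1/m)^m\le\mathrm e$. $\square$

A family $\mathcal L$ of sets *shatters* a set $I$ if every subset of $I$ has the form $I\cap J$ with $J\in\mathcal L$.

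**Lemma 2.3** (Pajor [15]) *A family $\mathcal L$ of subsets of a finite set shatters at least $|\mathcal L|$ sets.*

We now consider a single convex program. A *reference program* consists of continuous convex functions $\bar f,\bar g_1,\dots,\bar g_p$ on $Q$ and a tolerance $\eta\in[0,\varepsilon]$, none of which depends on $(b,c)$. The $\bar g_i$ are required to be $L$-Lipschitz. For $I\subseteq[p]$ put

$$
\psi(y)=\bar f(y)+c^\top y,\qquad
D(I)=\{y\in Q:\ \bar g_i(y)\le b_i+\eta\ \text{ for all } i\notin I\},\qquad
v(I)=\min_{D(I)}\psi .
$$

Thus $v(I)$ is the optimal value after the constraints in $I$ have been deleted. We call $J\subseteq[p]$ a *candidate* if there is $y\in D(\emptyset)$ with

$$
\bar g_i(y)\ge b_i-\eta\quad(i\in J),\qquad \psi(y)\le v([p]\setminus J)+\varepsilon. \tag{2.2}
$$

All events below are Borel, because they compare optimal values that are lower semicontinuous in $(b,c)$. The next result is the core of the paper. It needs no constraint qualification.

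**Proposition 2.4** *Let the randomness assumption hold. For every reference program there is a list of expected length at most $8$ that contains all candidates. A randomized algorithm finds such a list by solving an expected number $O(m+p)$ of convex programs. If $\bar f$ is quadratic and the $\bar g_i$ are affine, a deterministic algorithm finds one with an expected number $O(p)$ of convex quadratic programs.*

*Proof* If $D(\emptyset)$ is empty, there are no candidates, and we let all the families defined below be empty. Otherwise put

$$
S=\{y\in D(\emptyset):\ \psi(y)\le v(\emptyset)+\varepsilon\}.
$$

Call a set $I\subseteq[p]$

- *tight* if some $y\in S$ satisfies $\bar g_i(y)\ge b_i-2L\delta$ for all $i\in I$,
- *removable* if $v(I)\ge v(\emptyset)-\varepsilon$,
- *ambiguous* if it is both tight and removable.

Each of these properties passes to subsets.

*Step 1: there are few ambiguous sets.* We claim that

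$$
\mathbb P(I\text{ is ambiguous})\le\mathrm e\,p^{-|I|}. \tag{2.3}
$$

Fix the entries $b_i$ with $i\notin I$. This fixes $D(I)$, which we may assume to be nonempty. Let $S(c)$ and $N(c)$ be as in Lemma 2.2 with $D=D(I)$. They do not depend on the entries $b_i$ with $i\in I$.

Suppose that $I$ is ambiguous, and let $y\in S$ show that it is tight. Then $y\in D(I)$ and $\psi(y)\le v(\emptyset)+\varepsilon\le v(I)+2\varepsilon$. Hence

$$
y\in S(c),\qquad \bar g_i(y)-\eta\le b_i\le\bar g_i(y)+2L\delta\quad(i\in I). \tag{2.4}
$$

Now fix $c$ as well, and cover $S(c)$ by at most $N(c)$ cubes of side $\delta$. Within one cube, $\bar g_i$ varies by at most $L\delta$. If $y$ lies in a given cube, (2.4) therefore confines each $b_i$, $i\in I$, to a given interval of length $4L\delta=1/(p\rho)\ge h$. By independence, this has probability at most $p^{-|I|}$. So the conditional probability that $I$ is ambiguous is at most $N(c)p^{-|I|}$, and Lemma 2.2 gives (2.3).

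Summing over $I$, the expected number of ambiguous sets is at most $\mathrm e(1+1/p)^p\le\mathrm e^2<8$.

*Step 2: the lists.* For $k=0,\dots,p$ let

$$
\mathcal L_k=\{J\subseteq[k]:\ J\text{ is tight and }[k]\setminus J\text{ is removable}\}.
$$

Suppose that $\mathcal L_k$ shatters $I\subseteq[k]$. One member of $\mathcal L_k$ contains $I$, so $I$ is tight. One member is disjoint from $I$, so $I$ is removable. By Lemma 2.3 and Step 1,

$$
\mathbb E|\mathcal L_k|\le8\qquad(k=0,\dots,p). \tag{2.5}
$$

Let $J$ be a candidate and let $y$ be as in (2.2). From $v([p]\setminus J)\le v(\emptyset)\le\psi(y)$ we see that $y\in S$ and that $[p]\setminus J$ is removable. Since $\eta\le L\delta$, the set $J$ is tight. Thus $J\in\mathcal L_p$.

*Step 3: computation.* If $J\in\mathcal L_k$, then $J\setminus\{k\}\in\mathcal L_{k-1}$. So $\mathcal L_k$ is obtained by testing two sets for each member of $\mathcal L_{k-1}$. By (2.5) the expected number of tested sets is at most $16p$.

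Removability is decided by one convex program. In the quadratic case tightness is also decided by one, namely the minimization of $\psi$ over $\{y\in D(\emptyset):\bar g_i(y)\ge b_i-2L\delta,\ i\in J\}$. This proves the last assertion.

In the general case take a randomly shifted grid of mesh $\delta$. Let $Z\subseteq S$ contain one point from each grid cube that meets $S$. The expected number of these cubes is at most $\mathrm e$, by Lemma 2.2 with $D=D(\emptyset)$. They are found one coordinate at a time: once grid intervals for $y_1,\dots,y_{j-1}$ are fixed, minimize and maximize $y_j$ over the corresponding part of $S$. Every nonempty part leads to at least one cube, so this takes $O(m)$ convex programs per cube.

Now construct the lists as before, but accept a set as tight only if a point of $Z$ shows it. The resulting lists are contained in the $\mathcal L_k$. No candidate is lost, because the point $y$ in (2.2) is within distance $\delta$ of a point of $Z$, and $\eta+L\delta\le2L\delta$. $\square$

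*Proof of Theorem 2.1* Divide $[-R,R]^n$ into $K^n$ equal cubes. For the center $\bar x$ of each cube consider the reference program

$$
\bar f=f(\bar x,\cdot),\qquad \bar g_i=g_i(\bar x,\cdot),\qquad \eta=LR/K=\varepsilon/(4U).
$$

For $x$ in this cube, $f(x,\cdot)$ and $g_i(x,\cdot)$ differ from $\bar f$ and $\bar g_i$ by at most $\eta$ on $Q$.

Let $(x,y,u)\in M_J$ with $\|u\|_1\le U$. By Proposition 2.4 it suffices to show that $J$ is a candidate for a cube that contains $x$. Put $\omega=f(x,y)+c^\top y$. By convexity, $y\in\Psi(x)\subseteq Q$ and

$$
f(x,y')+c^\top y'+\sum_{i\in J}u_i\big(g_i(x,y')-b_i\big)\ge\omega\qquad\text{for all }y'. \tag{2.6}
$$

We have $y\in D(\emptyset)$, $\bar g_i(y)\ge b_i-\eta$ for $i\in J$, and $\psi(y)\le\omega+\eta$. Every $y'\in D([p]\setminus J)$ satisfies $g_i(x,y')-b_i\le2\eta$ for $i\in J$. So (2.6) gives $\psi(y')\ge\omega-\eta-2\eta U$, and

$$
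\psi(y)-v([p]\setminus J)\le2\eta(1+U)\le\varepsilon .
$$

Thus $J$ is a candidate.

Under the uniform Slater CQ, insert $y'=\widehat y$ in (2.6). Since $b\ge0$, this gives $\|u\|_1/\Gamma\le2R(L+m)$ at every feasible point of (1.3). $\square$

Two examples show that neither convexity nor the perturbation of the right-hand sides can be omitted. For the perturbation of the costs see Theorem 3.2.

*Example 2.5* Consider the nonconvex lower level problem

$$
\min_y\Big\{-\sum_jy_j^2+c^\top y:\ \pm y_j-1\le b_j^\pm,\ j\in[m]\Big\}.
$$

Its feasible set is a box with the Slater point $0$. For all $b,c$ with entries in $[0,1]$, every corner of the box is a KKT point. So this MPCC has at least $2^m$ nonempty branches, even without a leader.

*Example 2.6* Let $X=[0,1]$, write $y_0=x$, and consider the lower level problem with $b=0$

$$
\min_y\Big\{\sum_j(1+c_j)y_j:\ \pm\big(y_{j-1}/4-8^{-j}\big)-y_j\le0,\ j\in[m]\Big\}.
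$$

The point $(1,\dots,1)$ satisfies all constraints with slack at least $1/2$. Put $\tau_0=x$ and $\tau_j=|2\tau_{j-1}-1|$, and let $\sigma_j\in\{\pm1\}$ be a sign of $2\tau_{j-1}-1$. At $y_j=8^{-j}\tau_j$ the constraints with signs $\sigma_j$ are active. This is a KKT point, with multipliers

$$
u_m=1+c_m,\qquad u_j=1+c_j+\sigma_{j+1}u_{j+1}/4\in[1/4,3].
$$

Each half of $[0,1]$ is mapped onto $[0,1]$ by $\tau\mapsto|2\tau-1|$, so every sign vector occurs for some $x$. Hence at least $2^m$ branches are nonempty for every $c\in[0,1]^m$.

## 3 Global optimal solutions

For nonlinear data, Theorem 2.1 reduces (1.3) to a short list of ordinary nonlinear programs, which may still be nonconvex. For the following class it solves the problem.

We call (1.2) *convex quadratic* if all data are rational, $X$ is a polytope, $F$ is a convex quadratic function, and

$$
f(x,y)=\tfrac12y^\top Hy+(Cx+d)^\top y,\qquad g(x,y)=Ay+Bx+g^0
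$$

with $H$ positive semidefinite. We call it *linear* if, in addition, $H=0$, $C=0$ and $F$ is linear. In statements on running time, $b$ and $c$ take rational values of bounded encoding length. This bound and the constants in the assumptions count as part of the input.

**Theorem 3.1** *Let (1.2) be convex quadratic, and let the boundedness assumption, the uniform Slater CQ and the randomness assumption hold. Let $K$ be as in Theorem 2.1 with $U=2R(L+m)\Gamma$. There is a deterministic algorithm that returns an exact global optimal solution of (1.2) for every $(b,c)$. Its expected running time is at most $K^n$ times a polynomial in the encoding length.*

*Proof* The constraints are affine, so $y\in\Psi(x)$ holds exactly if the KKT conditions can be satisfied. Hence the feasible set of (1.2) is the union of the projections $P_J$ of the branches $M_J$ to the $(x,y)$-space. Each $M_J$ is a polyhedron and each $P_J$ a polytope.

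Apply the deterministic algorithm of Proposition 2.4 to the $K^n$ reference programs from the proof of Theorem 2.1. Minimize $F$ over $M_J$ for each listed $J$, and return the best point. Every nonempty branch is listed, so this point is globally optimal. The expected number of convex quadratic programs is $O(pK^n)$. Each has polynomial encoding length and can be solved exactly in polynomial time [11]. $\square$

The list does not depend on $F$, and linear upper level constraints in $(x,y)$ may be added in the last step. The algorithm subdivides $X$ and then branches on the complementarity conditions as in Bard and Moore [2]. Its pruning by bounds on the lower level value is related to the primal-dual inequality of Kleinert et al. [10].

The next theorem shows that the assumptions alone do not make the problem easy. It is close to the hardness results in [19]. What we need in addition is that the constants stay bounded and that the reduction works for every $b$.

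**Theorem 3.2** *For convex quadratic bilevel programs with $n=1$ and $c=0$, it is NP-hard to distinguish an optimal value at most $18$ from one at least $23$. This holds even under the boundedness assumption and the uniform Slater CQ with absolute constants $L,R,\Gamma$. The reduction is correct for every $b\in[0,1]^p$.*

We use a Klee–Minty cube with a planar projection that preserves all vertices, as in Gärtner et al. [6]. The construction is needed again in Sect. 5. With $y_0=0$, let $P\subset\mathbb R^k$ be given by

$$
\pm y_j+y_{j-1}/8-10\le b_j^\pm\qquad(j\in[k]). \tag{3.1}
$$

By induction, $|y_j|\le13$ on $P$. We say that coordinate $j$ is *decided* if one of its two constraints is active. If this is the constraint with sign $\sigma_j$, then $\sigma_jy_j\ge8$. For each $\sigma\in\{\pm1\}^k$, solving recursively gives a point $y^\sigma\in P$ at which the constraints with signs $\sigma_1,\dots,\sigma_k$ are active.

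For $w\in\mathbb R^k$ define

$$
t_k=w_k,\qquad t_j=w_j-|t_{j+1}|/8\quad(j<k). \tag{3.2}
$$

Then $w^\top y=\sum_j|t_j|\big(\operatorname{sign}(t_j)y_j+y_{j-1}/8\big)$. Hence a point of $P$ maximizes $w^\top y$ exactly if, for each $j$ with $t_j\ne0$, the constraint with the sign of $t_j$ is active.

Let $a_j=16^{j-k}$ for $j<k$ and $a_k=-1$. For the objective $a^\top y+sy_k$, recursion (3.2) gives $t_j=16^{j-k}\tau_j$ with

$$
\tau_k=s-1,\qquad \tau_j=1-2|\tau_{j+1}|.
$$

This has two consequences.

(i) For every $s$, at most one $t_j$ vanishes. Indeed, in the recursion the value $0$ is followed by $1,-1,-1,\dots$

(ii) Every $y^\sigma$ is the unique maximizer for some $s\in(0,2)$. To see this, put $\tau_1=\sigma_1/2$ and $\tau_{j+1}=\sigma_{j+1}(1-\tau_j)/2$. Then $0<\sigma_j\tau_j<1$ for all $j$, and we take $s=1+\tau_k$.

Now take an instance of 3-SAT with three distinct variables in each clause. Form four copies of it on disjoint sets of variables, with $k$ variables in total. For a clause $E$ let $\ell_E(y)$ be the sum of $y_j$ over its positive literals and of $-y_j$ over its negative literals. Introduce one more lower level variable $z$ and the constraints

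$$
-\ell_E(y)-z\le b_E\quad\text{for all clauses }E,\qquad z-40\le b_0. \tag{3.3}
$$

For each $y\in P$, the smallest feasible $z$ lies in $[-40,39]$. Moreover:

(iii) If $\sigma$ satisfies all clauses, then $\ell_E(y^\sigma)\ge8-26$ for all $E$. So $z=18$ is feasible for $y^\sigma$.

(iv) If the instance is unsatisfiable and at most three coordinates of $y\in P$ are undecided, then $z\ge23$. Indeed, all coordinates of one copy are decided. Their signs violate a clause $E$, and then $\ell_E(y)\le-24$.

*Proof of Theorem 3.2* Let $X=[0,2]$ and $F=z$. The follower minimizes $-a^\top y-xy_k$ subject to (3.1) and (3.3). The assumptions hold with $R=50$, $L=102$, $\Gamma=1$ and the Slater point $(y,z)=(0,10)$. The follower is indifferent to $z$. If the instance is satisfiable, the optimal value is at most $18$ by (ii) and (iii). Otherwise it is at least $23$ by (i) and (iv). $\square$

## 4 Local optimal solutions

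We call $(x,y)$ a *false local solution* if it is not locally optimal for (1.2), although $(x,y,u)$ is locally optimal for (1.3) for some $u$.

**Theorem 4.1** *Let the assumptions of Theorem 3.1 hold and let $n$ be fixed.*

*(a) The expected number of different values of $F$ at local optimal solutions of (1.2) or (1.3) is at most $8K^n$.*

*(b) For a given rational feasible point of (1.2) or (1.3), local optimality can be decided in expected time polynomial in $K$ and the encoding length. The point may depend on $(b,c)$.*

*(c) If $F$ is strictly convex, all local optimal solutions of (1.2) and all false local solutions can be listed within such a time.*

*Proof* The feasible set of (1.3) is the union of the finitely many closed convex sets $M_J$, and $F$ is convex. So a feasible point is locally optimal exactly if it minimizes $F$ on every $M_J$ that contains it. The same holds for (1.2) and the sets $P_J$. The minima of $F$ over $M_J$ and $P_J$ agree, which gives (a). The algorithm of Theorem 3.1 computes all these minima, and membership in $P_J$ is a linear feasibility problem. This gives (b).

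For (c), the points in question are among the unique minimizers of $F$ over the nonempty $P_J$. Let $(x,y)$ be one of them. A multiplier $u$ gives a point of $M_J$ exactly if $J$ contains the support of $u$ and consists of active indices. Hence, if some multiplier gives a local solution of (1.3), then so does a multiplier with maximal support. Such a multiplier is found by linear programming. It remains to apply the two tests from (b) to each of the minimizers.

This takes time quadratic in the length of the list, so we need a second moment. Let $Y$ be the length of the list of one reference program, and let $V$ be the largest size of an ambiguous set (zero if there is none). By Lemma 2.3, $Y\le\sum_{j\le V}\binom pj$. The bound (2.3) alone does not control $\mathbb E\,Y^2$, so we avoid the comparison of all pairs by sorting.

For a minimizer $(x,y)$ let $I$ be its active set. Every $J$ with $(x,y)\in P_J$ is a subset of $I$, and every set between $J$ and $I$ has the same property. These sets can therefore be reached from $I$ by deleting one index at a time, with $O(p)$ linear programs per set reached. Stop as soon as a set is reached for which $(x,y)$ is not the minimizer. Every other set reached has $(x,y)$ as its unique minimizer, so it is reached without causing a stop for only one of the distinct minimizers. After duplicates have been removed by sorting, the total work is linear in the length of the list, up to a polynomial factor. The test for (1.3) is the same search, restricted to the sets that contain the support of the chosen multiplier. So the first moment suffices. $\square$

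The perturbation does not remove the false local solutions. The following example, built from copies of the lower level in [5, Example 3.4], also shows that the degree of the bounds in Theorems 2.1 and 4.1(a) must grow linearly with $n$.

*Example 4.2* Let $X=[-1,1]^n$ and $F=\sum_ix_i$. Consider the lower level problem

$$
\min_y\Big\{\sum_{i,j}(c_{ij}-2)y_{ij}:\ y_{ij}\pm x_i\le b_{ij}^\pm,\ i\in[n],\ j\in[k]\Big\}
$$

with $p=2nk$ constraints and perturbations uniform on $[0,1]$. The assumptions hold with $L=p$, $R=2$, $\Gamma=1$ and $\rho=2$. The follower's solution $y_{ij}=\min\{b_{ij}^+-x_i,\ b_{ij}^-+x_i\}$ is continuous in $x$. So the only local optimal solution of (1.2) has $x=(-1,\dots,-1)$.

Both constraints on $y_{ij}$ are active exactly if $x_i=\theta_{ij}:=(b^+_{ij}-b^-_{ij})/2$. Choose an index $j(i)$ for each $i$ and put $x_i=\theta_{i,j(i)}$. The two corresponding multipliers can both be chosen positive. They stay positive nearby, so $x$ is constant on a neighborhood in the feasible set of (1.3). Almost surely this gives $(p/2n)^n$ false local solutions with different objective values.

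## 5 Regularity

Slater's condition entered only through the bound on the multipliers. We first give two cases in which it can be omitted.

**Theorem 5.1** *Let the boundedness and randomness assumptions hold. Let each $g_i(x,\cdot)$ be strongly convex with modulus $\mu\in(0,1]$ in the Euclidean norm. Then the expected number of nonempty branches is at most $8K_1^n$, where*

$$
K_1=\big\lceil16LR(L+m)^2/(\mu\varepsilon^2)\big\rceil .
$$

*Proof* Follow the proof of Theorem 2.1 with $K_1^n$ cubes and $\eta=LR/K_1$. Let $(x,y,u)\in M_J$ and $y'\in D([p]\setminus J)$. By (2.6), $y$ is optimal for the follower subject to the constraints in $J$ alone. For $i\in J$ and $0<t<1$,

$$
g_i\big(x,y+t(y'-y)\big)\le b_i+2t\eta-\tfrac\mu2t(1-t)\|y'-y\|_2^2 .
$$

If $\mu\|y'-y\|_2^2>4\eta$, the right-hand side is at most $b_i$ for small $t$. Optimality of $y$ and convexity then give $f(x,y')+c^\top y'\ge\omega$. Otherwise Lipschitz continuity gives $f(x,y')+c^\top y'\ge\omega-2(L+m)\sqrt{\eta/\mu}$. In both cases

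$$
\psi(y)-\psi(y')\le2\eta+2(L+m)\sqrt{\eta/\mu}\le\varepsilon,
$$

so $J$ is a candidate. $\square$

The second case is a linear program with one parameter, and here the estimate is close to those in [1,9].

**Theorem 5.2** *Let (1.2) be linear with $n=1$. Let the boundedness assumption hold, and let the randomness assumption hold with $m+1$ in place of $m$ in (1.4). Then the expected number of nonempty branches is polynomial in $L,R,\rho$ and the encoding length. Within such an expected time one can compute a global optimal solution or detect infeasibility.*

*Proof* Take $\delta,\varepsilon,h$ for the dimension $m+1$, and put $\kappa=\varepsilon/(2R(L+m))$.

Let $(x,y,u)\in M_J$. The conditions $A^\top u=-d-c$, $u\ge0$ and $u_i=0$ for $i\notin J$ do not involve $(x,y)$. So we may take $u$ to be a basic solution. Put $\lambda=-B^\top u$. By Cramer's rule, $|\lambda|\le2^\beta$ for a computable positive integer $\beta$ that is polynomial in the encoding length and independent of $(b,c)$. The vector $u$ certifies that

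$$
(x,y)\ \text{ minimizes }\ \lambda x'+(d+c)^\top y'\ \text{ subject to }\ g_i(x',y')\le b_i\quad(i\in J). \tag{5.1}
$$

We use reference programs in the $m+1$ variables $(x,y)$, with constraint functions $g_i$, tolerance $\eta=0$ and objective $\bar\lambda x+d^\top y$. The number $\bar\lambda$ runs through the multiples of $\kappa$ in $[-1,1]$ and the numbers $\pm2^i(1+j\kappa)$ with integers $0\le i\le\beta$ and $0\le j<1/\kappa$. These are $O(\beta/\kappa)$ values. The cost of $x$ is not perturbed.

If $|\lambda|\le1$, choose $\bar\lambda$ with $|\bar\lambda-\lambda|\le\kappa$. Replacing $\lambda$ by $\bar\lambda$ changes the objective in (5.1) by a function whose oscillation on $[-R,R]^{m+1}$ is at most $2R\kappa\le\varepsilon$. If $|\lambda|>1$, choose $\bar\lambda$ with $|\bar\lambda/\lambda-1|\le\kappa$, and multiply the objective in (5.1) by $\bar\lambda/\lambda>0$. The result differs from $\bar\lambda x'+(d+c)^\top y'$ by a function with oscillation at most $2R(L+m)\kappa=\varepsilon$. In both cases $J$ is a candidate.

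To apply Proposition 2.4, add to the cost of $x$ an independent term $c_0$ that is uniform on $\{0,h,\dots,1-h\}$. It satisfies the randomness assumption because $\rho\ge2$. Our reference programs are obtained by conditioning on $c_0=0$, which multiplies expectations by at most $1/h$. So all nonempty branches are in a list of expected length $O(\beta/(\kappa h))$, found with an expected number $O(p\beta/(\kappa h))$ of linear programs. Conclude as in the proof of Theorem 3.1. $\square$

With a second upper level variable the situation changes completely. A linear lower level needs no constraint qualification for the global equivalence of (1.2) and (1.3). Yet Theorem 3.1 fails without Slater's condition.

**Theorem 5.3** *From an instance of 3-SAT one can construct in polynomial time a linear bilevel program with $n=2$ that satisfies the boundedness assumption with absolute constants $R$ and with $L=O(m)$, and that has the following properties for all $b\in[0,1]^p$ and $c\in[0,1]^m$. It has at least $2^{m-1}$ nonempty branches. Its optimal value is at most $18$ if the instance is satisfiable, and at least $23$ otherwise.*

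*In particular, the algorithmic statement of Theorem 5.2 does not extend to $n=2$ unless $\mathrm{NP}=\mathrm{ZPP}$.*

*Proof* We use the construction of Sect. 3, so that $m=k+1$. Let $X=[-50,50]^2$ and $F=z$. The follower minimizes

$$
(1+c_z)z+\sum_j(c_j-8)y_j
$$

subject to (3.1), (3.3) and

$$
x_1-a^\top y\le b',\qquad x_2-y_k\le b''. \tag{5.2}
$$

The boundedness assumption holds with $R=50$ and $L=8m$. For given $y$, the follower takes the smallest feasible $z$.

For $\sigma\in\{\pm1\}^k$ put $x=(a^\top y^\sigma+b',\ y^\sigma_k+b'')\in X$. Every feasible $y$ then satisfies $a^\top y+sy_k\ge a^\top y^\sigma+sy^\sigma_k$ for all $s>0$. By (ii), $y=y^\sigma$. Thus every $y^\sigma$ occurs in a feasible point of (1.2). These points have different active sets, which gives $2^k$ nonempty branches. If the instance is satisfiable, the optimal value is at most $18$ by (iii).

By (iv), it remains to show that every optimal response $(y,z)$ to any $x$ has at most three undecided coordinates. Take multipliers $v_E$ for the clause constraints and $u',u''$ for (5.2). The upper bound on $z$ is inactive, so $\sum_Ev_E=1+c_z\le2$. By the KKT conditions, $y$ maximizes a linear function $w^\top y$ over $P$, where for $j<k$

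$$
w_j=\gamma_j+\alpha_j,\qquad
\gamma_j=8-c_j+\sum_Ev_E\frac{\partial\ell_E}{\partial y_j}\in[5,10],\qquad
\alpha_j=16^{j-k}u'\ge0 .
$$

We show that at most three of the numbers $t_j$ in (3.2) vanish.

If no $t_j$ with $j<k$ vanishes, we are done. Otherwise let $l$ be the largest such index. We may assume $l\ge2$. Put $q_j=|t_j|-\alpha_j$. Then $t_{l-1}=\gamma_{l-1}+\alpha_{l-1}>0$ and $|q_{l-1}|\le10$. Let $j\le l-2$ and suppose that $|q_{j+1}|\le12$. Since $\alpha_{j+1}=16\alpha_j$,

$$
t_j=r_j-\alpha_j\qquad\text{with}\qquad r_j=\gamma_j-q_{j+1}/8\in[3,12].
$$

Hence $|q_j|\le r_j\le12$, and by induction this formula holds for all $j\le l-2$. For these indices, $t_j=0$ requires $\alpha_j\in[3,12]$. Consecutive $\alpha_j$ differ by the factor $16$, so this happens for at most one $j$. Together with $l$ and $k$, there are at most three indices with $t_j=0$.

Finally, suppose that an exact algorithm ran in expected polynomial time on these programs, with perturbations uniform on a sufficiently fine dyadic grid. Drawing the perturbation and running the algorithm would decide 3-SAT without error in expected polynomial time. $\square$

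## References

1. Bach, E., Black, A.E., Huiberts, S., Kafer, S.: Beyond smoothed analysis: analyzing the simplex method by the book. Preprint (2025)
2. Bard, J.F., Moore, J.T.: A branch and bound algorithm for the bilevel programming problem. SIAM J. Sci. Stat. Comput. **11**, 281–292 (1990)
3. Beier, R., Vöcking, B.: Typical properties of winners and losers in discrete optimization. SIAM J. Comput. **35**, 855–881 (2006)
4. Dadush, D., Huiberts, S.: A friendly smoothed analysis of the simplex method. SIAM J. Comput. **49**(5) (2020)
5. Dempe, S., Dutta, J.: Is bilevel programming a special case of a mathematical program with complementarity constraints? Math. Program. **131**, 37–48 (2012)
6. Gärtner, B., Helbling, C., Ota, Y., Takahashi, T.: Large shadows from sparse inequalities. arXiv:1308.2495 (2013)
7. Jiang, X., He, C., Hong, M., Zhang, S.: On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem. arXiv:2605.14409 (2026)
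8. Kelner, J.A., Nikolova, E.: On the hardness and smoothed complexity of quasi-concave minimization. In: Proc. 48th FOCS, pp. 472–482 (2007)
9. Kelner, J.A., Spielman, D.A.: A randomized polynomial-time simplex algorithm for linear programming. In: Proc. 38th STOC, pp. 51–60 (2006)
10. Kleinert, T., Labbé, M., Plein, F., Schmidt, M.: Closing the gap in linear bilevel optimization: a new valid primal-dual inequality. Optim. Lett. **15**, 1027–1040 (2021)
11. Kozlov, M.K., Tarasov, S.P., Khachiyan, L.G.: The polynomial solvability of convex quadratic programming. USSR Comput. Math. Math. Phys. **20**, 223–228 (1980)
12. Li, Y., Singer, Y.: The well-tempered Lasso. In: Proc. 35th ICML (2018)
13. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
14. Murty, K.G.: Computational complexity of parametric linear programming. Math. Program. **19**, 213–219 (1980)
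15. Pajor, A.: Sous-espaces $\ell_1^n$ des espaces de Banach. Hermann, Paris (1985)
16. Röglin, H., Teng, S.-H.: Smoothed analysis of multiobjective optimization. In: Proc. 50th FOCS, pp. 681–690 (2009)
17. Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM **51**, 385–463 (2004)
18. Spingarn, J.E., Rockafellar, R.T.: The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res. **4**, 425–430 (1979)
19. Sugishita, N., Carvalho, M.: Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126 (2025)
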